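\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\ml}{\mathrm{ML}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\begin{center}
{\bf The optimal rate of entropy and order estimation\\
for Markov random fields}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{quotation}\noindent
{\em Abstract.} A stationary finite alphabet Markov random field on
$\ZZ^d$, $d\ge2$, is observed in a cube of side $n$. Neither positivity
nor mixing is assumed. We show that three quantities have exact order
$(\log n)^{-1/(d-1)}$: the least redundancy per site of a universal
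code, the least error in estimating the sample entropy, and the least
penalty per site with which maximum likelihood estimates the range
consistently. For Markov chains all three decay polynomially. The upper
bounds come from a nested dissection of the sample. The lower bounds
come from fields of bounded range that carry an arbitrary distribution
on $\exp(cL^{d-1})$ patterns in a cube of side $L$.
\end{quotation}

\section{Introduction}

Let $A$ be a finite set with $|A|\ge2$, let $d\ge2$, and put
$\Lambda_n=\{1,\dots,n\}^d$ and $N=n^d$. Distance in $\ZZ^d$ is measured
in the maximum norm, and $\partial_rS$ is the set of sites outside $S$
within distance $r$ of $S$. A stationary $A$-valued random field $X$, or
its law $\PP$, belongs to the class $\cM_r$ if, for every cube $S$ of
odd side, $X(S)$ is conditionally independent of the rest of the field
given $X(\partial_rS)$. The least such $r$ is the {\em range}, or order,
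$R(X)$. This is the definition of Peres and Shields \cite{PS}, and it
allows patterns of probability zero. Our results also hold if $S$ runs
over all finite sets (Remark~\ref{all-sets}).

The {\em sample entropy} and the {\em entropy} of $X$ are
$$
I_n=-\frac1N\log\PP(X(\Lambda_n))\quad\mbox{and}\quad
H(X)=\lim_n\EE I_n .
$$
A {\em code} is a function $T_n$ on $A^{\Lambda_n}$ with
$\sum_xe^{-NT_n(x)}\le1$, thought of as code length per site. Its
{\em redundancy} is $\EE(T_n-I_n)$.

Peres and Shields showed that an entropy estimator with a known rate
yields an order estimator for Markov chains. They pointed out that no
rate theory was available for their recurrence estimator in higher
dimensions, and treated random fields by another method. Here we find
the best rate that any estimator can have. It is
$$
\rho_r(n)=\left(\frac{(r\log|A|)^d}{\log n}\right)^{1/(d-1)} .
$$
Throughout, $c,C,C_0,w_0$ are positive constants that depend only on
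$d$. The values of $c$ and $C$ may change from line to line.

Our first result gives an estimator that attains this rate. It is
computed from pattern counts and does not use the range.

\begin{theorem}\label{upper}
There are codes $\hat H_n$ such that for all $r\ge1$, $X\in\cM_r$ and
$n\ge2$,
$$
\hat H_n\le I_n+C\rho_r(n)\quad\mbox{and}\quad
H(X)\le\EE\hat H_n\le H(X)+C\rho_r(n).
$$
Moreover $|\hat H_n-I_n|\le C\rho_r(n)$, eventually a.s.
\end{theorem}

The last assertion has to refer to $I_n$, because no almost sure rate
exists for $H(X)$ itself (Proposition~\ref{no-rate}). Our second result
says that the dependence on $n$, $r$ and $|A|$ cannot be improved. Its
hypothesis covers range 1 for large alphabets, and every alphabet for
large $r$.

\begin{theorem}\label{lower}
Suppose $r\log|A|\ge w_0$.
\begin{enumerate}
\item[(a)] Let $n$ be sufficiently large. For every estimator $T_n$
there is an ergodic $X\in\cM_r$ such that, with probability at least
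$1/3$, both $|T_n-H(X)|$ and $|T_n-I_n|$ are at least $c\rho_r(n)$.
Every code has redundancy at least $c\rho_r(n)$ for some ergodic
$X\in\cM_r$.
\item[(b)] Let $u(n)>0$ and $\liminf u(n)/\rho_r(n)=0$. For every
sequence of estimators, or of codes, there is a single ergodic
$X\in\cM_r$ for which the conclusion of (a), with $u(n)$ in place of
$c\rho_r(n)$, holds for infinitely many $n$.
\end{enumerate}
\end{theorem}

The fields in (a) satisfy $I_n=H(X)+O(n^{-1/2})$ with probability 1, so
the obstacle is not slow convergence in the ergodic theorem.

Our third result concerns the range. Put
$\PP_{\ml(r)}(x)=\sup_{Q\in\cM_r}Q(x)$. Let $u(n)>0$ tend to 0, let
$\phi(r)\ge0$ increase to infinity, and let $R_n^*$ be the least
minimizer over $r\ge0$ of
$$
-\log\PP_{\ml(r)}(X(\Lambda_n))+\phi(r)\,N\,u(n).
$$
Call $R_n^*$ {\em consistent} if $R_n^*=R(X)$, eventually a.s., for
every ergodic $X$ of finite range.

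\begin{theorem}\label{penalty}
There is a $\phi$ for which $R_n^*$ is consistent if and only if
$$\liminf_n\ u(n)\,(\log n)^{1/(d-1)}>0 .$$
\end{theorem}

In the plane, then, the total penalty must be at least of order
$n^2/\log n$. The Bayesian Information Criterion (BIC), whose penalty
has order $\log n$, fails however parameters are counted.

The three theorems are proved in Sections \ref{dissection},
\ref{codebook} and \ref{likelihood}. Section~\ref{extensions} gives the
rate for recurrence times and discusses earlier work. The main ideas are
as follows.

\medskip
{\em Sketch of proof of Theorem \ref{upper}:} Pattern frequencies in a
cube of side $p$ can be learned only when $p^d$ is at most of order
$\log n$. But given the boundary of the cube and a cross through its
middle, the $2^d$ remaining subcubes are independent, and each can be
cut again. Each conditional law that arises involves $O(rp^{d-1})$
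sites, so $p$ can have order $(\log n)^{1/(d-1)}$. Only the walls
between the largest cubes, a fraction $O(r/p)$ of the sample, go
unmodelled.

\medskip
{\em Sketch of proof of Theorems \ref{lower} and \ref{penalty}:} If any
two patterns in a family differ on a connected set, then {\em every}
distribution on the family is Markov. We construct such a family of size
$\exp(cL^{d-1})$ in a cube of side $L$, and place copies of the cube in
a rigid frame. When $L^{d-1}$ is a large multiple of $\log n$, no
pattern is seen twice, so the sample cannot distinguish the whole family
from a much smaller random subfamily. The two entropies differ by order
$1/L$ per site. Maximum likelihood overfits by the same amount, since it
can put all the mass on the patterns it has seen.

\section{The dissection method.}\label{dissection}

The classes $\cM_r$ increase with $r$. If $\PP\in\cM_r$, $S$ is a cube
of odd side, and $V$ is a finite set containing $\partial_rS$, then
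\begin{equation}\label{peel}
\PP(x(V))=\PP(x(V\setminus S))\;\PP(x(V\cap S)\,|\,x(\partial_rS)).
\end{equation}
Probabilities conditioned on null events are taken to be 0.

\begin{lemma}\label{bias}
If $X\in\cM_r$ and $r\ge1$, then
$H(X)\le\EE I_n\le H(X)+3dr\log|A|/n$.
\end{lemma}
{\em Proof.} The first inequality is subadditivity. For the second, let
$S$ be a largest cube of odd side with
$S\cup\partial_rS\subseteq\Lambda_n$, or $S=\emptyset$ if there is none.
Then $|\Lambda_n\setminus S|\le3drn^{d-1}$. Tiling $\Lambda_{mn}$ by
copies of $\Lambda_n$ and using (\ref{peel}) gives
$m^dH(X(S)|X(\partial_rS))\le H(X(\Lambda_{mn}))$. Hence
$H(X(S)|X(\partial_rS))\le NH(X)$, and each site outside $S$ adds at
most $\log|A|$. \qed

Fix $r\ge1$ and $n\ge2$. Let $t$ be the odd member of $\{r,r+1\}$, and
put
$$
w=t\log|A|,\qquad
p^*=\frac12\left(\frac{\log n}{3dw}\right)^{1/(d-1)},
\qquad\mbox{so that}\quad \frac w{p^*}\le C\rho_r(n).
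$$
If $p^*<2t$, define $\hat P_r\equiv1$ on $A^{\Lambda_n}$.

Otherwise choose $J\ge1$ so that $p=2^Jt$ lies in $(p^*/2,p^*]$, and
note that $J\le p\le\log n$. The {\em cubes of level $J$} are those
translates $S$ of $\{t+1,\dots,p\}^d$ by $p\ZZ^d$ for which
$S\cup\partial_tS\subseteq\Lambda_n$. Let $G$ be the part of $\Lambda_n$
outside them. A cube $S$ of level $j$ has odd side $(2^j-1)t$. Its
{\em cross} $S^+$ is the union of the $d$ central slabs of $S$ of
thickness $t$. If $j>1$, the $2^d$ components of $S\setminus S^+$ are
cubes of level $j-1$. If $j=1$, then $S^+=S$.

For $x\in A^{\Lambda_n}$ and each level $j$, make a table of the counts
of the patterns $x(S^+\cup\partial_tS)$ among the cubes of that level.
Let $\hat q_j$ be the resulting empirical conditional distribution of
the cross given the boundary, and define
\begin{equation}\label{phat}
\hat P_r(x)=\prod_{j=1}^J\ \prod_{S\text{ of level }j}
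\hat q_j(x(S^+)\,|\,x(\partial_tS)).
\end{equation}

\begin{prop}\label{types}
For $r\ge1$ and $n\ge2$ we have $\PP_{\ml(r)}\le\hat P_r$ and
$$\sum_x\hat P_r(x)\le\exp(C_0N\rho_r(n)).$$
\end{prop}
{\em Proof.} If $p^*<2t$, then $\log|A|\le2w/p^*$ and both claims are
immediate. Assume $p^*\ge2t$.

Given $Q\in\cM_r\subseteq\cM_t$, use (\ref{peel}) to remove the crosses
of level 1, then those of level 2, and so on. This gives
$$
Q(x)=Q(x(G))\prod_j\prod_SQ(x(S^+)|x(\partial_tS)).
$$
By stationarity one kernel serves all the cubes of a level. The
empirical kernel maximizes the product, so $Q(x)\le\hat P_r(x)$.

Now group the configurations $x$ according to $x(G)$ and the $J$ tables.
Within a group the kernels $\hat q_j$ are fixed. Summing over the
crosses in the same order shows that the group contributes at most 1 to
$\sum_x\hat P_r(x)$. It remains to count the groups.

The set $S^+\cup\partial_tS$ is covered by $3d$ slabs, each with at most
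$t(2p)^{d-1}$ sites. By the choice of $p^*$ it carries at most $n$
patterns. So there are at most $|A|^{|G|}(N+1)^{Jn}$ groups. Since
$p^2\le n$, we have $|G|\le dN(t/p+2p/n)\le3dNt/p$, and therefore
$$
|G|\log|A|\le6dNw/p^*\le CN\rho_r(n).
$$
Finally $Jn\log(N+1)\le Cn\log^2n\le CN\rho_r(n)$, because $d\ge2$. \qed

{\em Proof of Theorem \ref{upper}.} Enlarge $C_0$ so that
$C_0N\rho_r(n)\ge r$ for all $r\ge1$ and $n\ge2$, and define
$$
\hat H_n(x)=\min_{r\ge1}\Bigl\{-\frac1N\log\hat P_r(x)+2C_0\rho_r(n)\Bigr\}.
$$
By Proposition~\ref{types},
$\sum_xe^{-N\hat H_n(x)}\le\sum_{r\ge1}e^{-r}<1$, so $\hat H_n$ is a
code. The same proposition gives $\hat H_n\le I_n+2C_0\rho_r(n)$ for
$X\in\cM_r$.

Every code satisfies $\EE e^{N(I_n-T_n)}\le1$. By Jensen's inequality
$\EE\hat H_n\ge\EE I_n$, and Lemma~\ref{bias} now gives the bounds on
$\EE\hat H_n$. By Markov's inequality the event
$\hat H_n<I_n-\rho_r(n)$ has probability at most $e^{-N\rho_r(n)}$,
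which is summable. \qed

\section{The hidden codebook method.}\label{codebook}

\subsection{Patterns with connected differences.}

Call a set of sites {\em $t$-connected} if it is connected when sites at
distance at most $t$ are joined.

\begin{lemma}\label{connected}
Let $Y$ be a random pattern on a finite set $\Gamma\subset\ZZ^d$, any
two of whose possible values differ on a $t$-connected set. Then for
every $S$, the patterns $Y(\Gamma\cap S)$ and
$Y(\Gamma\setminus(S\cup\partial_tS))$ are conditionally independent
given $Y(\Gamma\cap\partial_tS)$.
\end{lemma}
{\em Proof.} Consider the possible values with a given restriction to
$\partial_tS$. By connectedness, any two of them agree on $S$ or agree
off $S$. Suppose two of them differ on $S$, so that they agree off $S$.
A third cannot agree with both on $S$, so it too agrees with them off
$S$. Thus one of the two patterns in the lemma is conditionally
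constant. \qed

Let $q$ be a power of 2 and write $[L]=\{1,\dots,L\}$. A {\em wire} of
the cube $[L]^d$ is a line of $L$ sites parallel to an axis. To an array
$b\colon[L]^{d-1}\to\FF_q$ we attach the pattern
$y_b\colon[L]^d\to\FF_q^d$ with coordinates
\begin{align*}
y_b(v)_1&=b(v_2,\dots,v_d),\\
y_b(v)_i&=b(v_2,\dots,v_{i-1},v_1,v_{i+1},\dots,v_d),\qquad 2\le i\le d.
\end{align*}
The $i$-th coordinate is constant on each wire in direction $i$, and we
call this constant the value of the wire. For $d=2$ the pattern is just
$y_b(v)=(b(v_2),b(v_1))$. The map $b\mapsto y_b$ is linear and
one-to-one.

\begin{lemma}\label{wires}
For $L\ge5$ there is a linear space $\cC(L)$ of arrays, of dimension
$\lfloor L/5\rfloor^{d-1}$, such that
\begin{enumerate}
\item[(a)] the supports of any two nonzero members meet;
\item[(b)] for each nonzero member $b$, the support of $y_b$ is
1-connected.
\end{enumerate}
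\end{lemma}
{\em Proof.} Take a uniformly random linear map from
$\FF_q^{\lfloor L/5\rfloor}$ to $\FF_q^L$. The images of two given
nonzero vectors, possibly equal, have disjoint supports with probability
at most $(1-(1-1/q)^2)^L<q^{-2L/5}$. By the union bound there is a
subspace $U\subset\FF_q^L$ of dimension $\lfloor L/5\rfloor$ in which
any two nonzero supports meet. (This is the standard existence proof for
intersecting codes; see \cite{CL}.)

The tensor power $U^{\otimes m}$ consists of the arrays on $[L]^m$ whose
lines parallel to the axes all lie in $U$. Join two points of $[L]^m$ if
they differ in just one coordinate. We show by induction on $m$ that any
two nonzero members of $U^{\otimes m}$ have supports that meet, and that
each support is connected in this graph. Both claims hold for $m=1$.

Given nonzero $b,b'$, choose nonzero slices $b(\cdot,s)$ and
$b'(\cdot,s')$. Their supports share a point $z$. Then $b(z,\cdot)$ and
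$b'(z,\cdot)$ are nonzero members of $U$, so their supports meet. Also,
each nonzero slice of $b$ has connected support, and any two such slices
are joined through a point $z$ common to their supports. This completes
the induction, and $\cC(L)=U^{\otimes(d-1)}$ satisfies (a).

The support of $y_b$ is the union of the wires of nonzero value. Those
in direction 1 are indexed by the points $z=(z_2,\dots,z_d)$ of the
support of $b$. Each such $z$ also gives a nonzero wire in direction
$i\ge2$, namely the one through the site $(z_i,z_2,\dots,z_d)$, and all
nonzero wires in direction $i$ arise in this way. That wire meets the
wire indexed by $z$, and also the wire indexed by any $z'$ that differs
from $z$ only in $z_i$. So (b) follows from the connectedness of the
support of $b$. \qed

\subsection{The fields.}

Take a finite or infinite sequence of odd integers $5\le L_1<L_2<\cdots$
and primes $p_1<p_2<\cdots$ with $p_j\ge\ell_j=2L_j+15$. The {\em word
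of level $j$} is
$$0^5\,1^{L_j}\,0^5\,2^{L_j}\,0^5 ,$$
which has length $\ell_j$. Place copies of it along $\ZZ$ with period
$p_j$ and a uniform random phase, independently for different $j$. Erase
each copy that overlaps a copy of higher level, whether or not the
latter is erased. Fill the uncovered sites with 0. Let
$\omega_1,\dots,\omega_d$ be independent sequences made in this way.

A {\em box} is a product of maximal runs of nonzero symbols, one from
each $\omega_i$. A box that is a cube is a {\em room}, of level $j$ if
its side is $L_j$. Its {\em type} $\sigma\in\{1,2\}^d$ lists the symbols
in its $d$ runs. Replacing the first run by the other run of the same
word gives a second room, and the two form a {\em pair}. The rooms of a
pair are at distance 6.

The {\em frame} $F$ records at each site $v$:
\begin{enumerate}
\item[(i)] the symbols $\omega_1(v_1),\dots,\omega_d(v_d)$;
\item[(ii)] whether $v$ lies in a room;
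\item[(iii)] for each $i<i'$, whether $v$ lies in a room, at a position
$a\in[L_j]^d$ within it that has $a_i=a_{i'}$.
\end{enumerate}
Let $\mu=(\mu_j)$, where $\mu_j$ is any distribution on $\cC(L_j)^2$.
Given the frame, give the two rooms of each pair of level $j$, in order,
{\em labels} $(b,b')$ with law $\mu_j$, independently for different
pairs. Write $y_b$ in a room with label $b$, and write 0 outside the
rooms. Together with $F$ this defines a field $Y^\mu$. Its alphabet has
at most $2^\beta q^d$ symbols, where the integer $\beta\ge1$ depends
only on $d$.

\begin{lemma}\label{markov}
The field $Y=Y^\mu$ is stationary and ergodic. For every finite $S$, the
conditional law of $Y(S)$ given $Y(S^c)$ depends only on
$Y(\partial_6S)$. If every $\mu_j$ is a product measure, it depends only
on $Y(\partial_1S)$.
\end{lemma}
{\em Proof.} The periods are distinct primes, so $\ZZ^d$ acts
ergodically on the phases. The field is a factor of the product of this
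action with an i.i.d.\ field, and hence is ergodic.

We next show that $F(\partial_1S)$ determines $F(v)$ for $v\in S$. To
find $\omega_i(v_i)$, move from $v$ along another axis until
$\partial_1S$ is reached. We then know which sites of
$S\cup\partial_1S$ lie in boxes. If $v$ is in a box, explore that box
from $v$ through $S$. Either we reach a site of the box in $\partial_1S$
and read (ii) there, or the box lies in $S$ and we see whether it is a
cube. Entry (iii) is unchanged by steps $-e_i-e_{i'}$ within a room.
Such steps from $v$ either reach a site of the room in $\partial_1S$, or
stop at a site of $S$ with $a_i=1$ or $a_{i'}=1$. In the second case the
neighbors of that site show whether both equalities hold.

In the product case, call each room a {\em unit} and put $t=1$. In the
general case, call each pair a unit and put $t=6$. Any two possible
fillings of a unit differ on a $t$-connected set. For a room this is
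Lemma~\ref{wires}(b), applied to the difference of the labels. If the
fillings of a pair differ in both rooms, then by Lemma~\ref{wires}(a)
they differ on two collinear wires in direction 1, one in each room.
These wires are at distance 6.

Now condition on $Y(S^c)$. The whole frame is then known and the units
are independent. Every wire contained in $S$ can be recognized from
$F(S\cup\partial_1S)$. Such a wire identifies its unit: its length gives
the level, the entries (iii) along it give its position in the room, and
$\omega_1$ tells on which side the other room lies. By
Lemma~\ref{connected}, the conditional law of the part of such a unit in
$S$ depends only on its part in $\partial_tS$. Any wire of another unit
that meets $S$ can be followed to $\partial_1S$, where its value can be
read. This describes the conditional law of $Y(S)$ in terms of
$Y(\partial_tS)$. \qed

For the rest of this section fix $r$ and $A$ with $r\log|A|\ge w_0$, and
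take
$$
q=2^k,\qquad k=\Bigl\lfloor\frac{(r/9)^d\log_2|A|}{2d}\Bigr\rfloor .
$$
We choose $w_0$ large enough to ensure $k\ge\beta$. Then
$k\ge cr^d\log|A|$, and $Y^\mu$ has at most $|A|^{(r/9)^d}$ symbols.

We now rewrite $Y^\mu$ in the alphabet $A$. If $r\le5$, put $K=1$ and
simply embed its alphabet in $A$. If $r\ge6$, let $K$ be the largest odd
integer not exceeding $r/2$, so that $K-2\ge r/9$. Name two letters of
$A$ as 0 and 1, and replace each symbol by a block on
$\{0,\dots,K-1\}^d$ as follows. Sites with a coordinate equal to 0
receive the letter 1. The other sites with a coordinate equal to 1
receive the letter 0. The remaining $(K-2)^d$ sites encode the symbol.
Finally, translate by a uniform random offset in $\{0,\dots,K-1\}^d$.

Call the result $X^\mu$, and its law $\PP^\mu$. From now on a room means
the corresponding cube of odd side $KL_j$. In both cases $K\le r\le5K$.

\begin{prop}\label{fields}
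The field $X^\mu$ is ergodic and belongs to $\cM_{7r}$. If every $\mu_j$
is a product measure, it belongs to $\cM_r$. In both cases the Markov
property holds for all finite sets.
\end{prop}
{\em Proof.} Only $K>1$ needs an argument. The random offset makes
$X^\mu$ stationary. An invariant event for $X^\mu$ does not depend on
the offset and is invariant for $Y^\mu$, so $X^\mu$ is ergodic.

In any cube of side $K$, exactly one section perpendicular to each axis
consists entirely of ones. So any such cube reveals the offset. Let
$t=6$ or $t=1$, as in Lemma~\ref{markov}. Given a finite $S$, let $S'$
be the set of sites of $Y^\mu$ whose blocks meet $S$. The set
$\partial_{(t+1)K}S$ contains a cube of side $K$, all the blocks of
$\partial_tS'$, and the parts of the blocks of $S'$ outside $S$. By
Lemma~\ref{markov} these determine the conditional law of $X^\mu(S)$
given $X^\mu(S^c)$. Finally $2K\le r$ and $7K\le7r$. \qed

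\subsection{The lower bounds.}

We choose the levels one at a time, each to suit a sample size $n_j$.
Put $N_j=n_j^d$, $m_1=1$, and $m_j=N_{j-1}$ for $j>1$. Let $L_j$ be the
least odd integer with $|\cC(L_j)|\ge N_j^6$, and fix
$D_j\subseteq\cC(L_j)$ with $|D_j|=N_j^6$. Let $p_j$ be a prime in
$[m_j\ell_j,2m_j\ell_j]$, and put
$$
\delta_j=\Bigl(\frac2{Kp_j}\Bigr)^d\log N_j .
$$
If $n_j\to\infty$ with the earlier choices fixed, then $L_j\to\infty$
and eventually $L_j\le C(k^{-1}\log n_j)^{1/(d-1)}$. Recall that
$K\le r$ and $k\ge cr^d\log|A|$. Hence every sufficiently large $n_j$
satisfies
\begin{equation}\label{scales}
\delta_j\ge c\,m_j^{-d}\rho_r(n_j)\ge n_j^{-1/4},\qquad
Kp_1\cdots p_j\le n_j^{1/4},\qquad L_j>n_{j-1},
\end{equation}
where $n_0=1$. We use two versions of the construction.

In the {\em one-level version} there is only level 1, and $n_1$ is any
large integer. In the {\em infinite version} we are given $u$ with
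$\liminf u(n)/\rho_r(n)=0$, and we choose the $n_j$ so that, in
addition,
\begin{equation}\label{beat}
\delta_j\ge2j\,u(n_j).
\end{equation}
Below, $n=n_j$ and $N=N_j$. Constants implied by $O(\cdot)$ depend only
on $d$, $r$ and $A$, and $n_1$ is large in terms of them.

Let $E_j$ be the event that, on each axis, no copy of a word of level
above $j$ meets $[-2n,2n]$. This event is independent of the offset and
of the phases of levels up to $j$. By (\ref{scales}),
$$
\PP(E_j^c)\le d\sum_{i>j}\frac{\ell_i+4n}{p_i}
\le5d\sum_{i>j}\frac1{m_i}=O(1/N).
$$
On $E_j$, the frame seen in $\Lambda_n$ is the one made from the levels
up to $j$ alone. That frame has period $Kp_1\cdots p_j\le n^{1/4}$. Let
$\lambda_{ij}$ be its number of rooms of level $i$ per site. Then
$\sum_i\lambda_{ij}\le1$ and $\lambda_{jj}\log N=\delta_j$.

Call a room $\Gamma$ {\em inner} if $\Gamma\cup\partial_r\Gamma$ lies in
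the observed cube. On $E_j$, periodicity shows that the number of inner
rooms of level $i$, and twice the number of pairs of level $i$ that meet
$\Lambda_n$, are both
\begin{equation}\label{count}
N\lambda_{ij}\,(1+O(n^{-3/4})).
\end{equation}

\begin{lemma}\label{lik}
Let $x$ be the sample produced by a frame and an offset, with $E_j$
occurring, and by some assignment of labels. In the products below, $i$
is the level of the room or pair and $\sigma$ is the type of the room.
\begin{enumerate}
\item[(a)] For every $\mu$ we have
$\PP^\mu(x)\ge N^{-1}\prod\mu_i(\mbox{labels})$, where the product is
over the pairs that meet $\Lambda_n$.
\item[(b)] For every $Q\in\cM_r$ there are subprobability vectors
$q_{i\sigma}$, depending only on $Q$, with
$Q(x)\le\prod q_{i\sigma}(\mbox{label})$, where the product is over the
inner rooms. This part holds for a sample of any size.
\item[(c)] Suppose each $\mu_i$ is uniform on $B_i\times B_i$, where
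$B_i\subseteq D_i$, and put $h_j=\sum_{i\le j}\lambda_{ij}\log|B_i|$.
Then $I_n=h_j+O(n^{-1/2})$ on $E_j$. Also, $\EE I_n$ and $H(X^\mu)$ are
both $h_j+O(n^{-1/2})$.
\end{enumerate}
\end{lemma}
{\em Proof.} (a) With probability
$\PP(E_j)(Kp_1\cdots p_j)^{-d}\ge1/N$, the event $E_j$ occurs and the
offset and the phases up to level $j$ are the given ones. If the labels
are also the given ones, the sample is $x$.

(b) Since $r\le5K$, the boundary $\partial_r\Gamma$ of a room meets no
other room, and the pattern on it depends only on the level and the
type. Let $q_{i\sigma}(b)$ be the $Q$-probability, given this boundary
pattern, that the cube contains the room with label $b$. Now apply
(\ref{peel}) to each inner room.

(c) Under $\PP^\mu$, the boundary pattern in (b) occurs exactly when the
cube is a room of that type. So $q_{i\sigma}$ is uniform on $B_i$. Since
$\log|B_i|\le6\log N$, the claim about $I_n$ follows from (a), (b) and
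(\ref{count}). Next,
$$
NI_n\le N\log|A|+\frac{|A|^{-N}}{\PP(X(\Lambda_n))},
$$
and the last term has mean at most 1. So $E_j^c$ contributes $O(1/N)$ to
$\EE I_n$. This proves the claim about $\EE I_n$, and Lemma~\ref{bias}
gives the claim about $H(X^\mu)$. \qed

{\em Proof of Theorem \ref{lower}.} We use the fields of
Lemma~\ref{lik}(c), which are ergodic and lie in $\cM_r$. We choose the
sets $B_j$ in turn. The law of the sample of side $n=n_j$, given $E_j$,
depends only on $B_1,\dots,B_j$, so later choices do not affect it.

Let $P^0$ be this conditional law when $B_j=D_j$. Let $P^1$ be its
average over all $B_j\subset D_j$ of size $N^4$. Write $h^0$ and $h^1$
for the corresponding values of $h_j$, so that
$$h^0-h^1=2\delta_j .$$
At most $N$ rooms of level $j$ meet $\Lambda_n$. Under either law, given
the frame, their labels are distinct except with probability at most
$N^{-2}/2$. If distinct, they form a uniformly random tuple of distinct
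members of $D_j$. So $P^0$ and $P^1$ are within $N^{-2}$ in total
variation.

Let $T_n$ be an estimator. The events $|T_n-h^0|<\delta_j$ and
$|T_n-h^1|<\delta_j$ are disjoint. Therefore some choice of $B_j$ gives
$$\PP(|T_n-h_j|\ge\delta_j\,|\,E_j)\ge1/2-N^{-2}.$$
By Lemma~\ref{lik}(c) and (\ref{scales}), with probability at least
$1/3$ the estimator then misses both $H(X)$ and $I_n$ by at least
$\delta_j/2$.

Let $T_n$ instead be a code. Then $T'=\min(T_n,\log|A|)+1/N$ is a
bounded code, and $\EE T'\ge\EE I_n$ for every field. By
Lemma~\ref{lik}(c), the mean of $T'$ under $P^0$ is at least
$h^0-O(n^{-1/2})$. The same then holds under $P^1$, and so for some
particular $B_j$ of size $N^4$. For that choice the redundancy of $T_n$
is at least $2\delta_j-O(n^{-1/2})\ge\delta_j/2$.

The one-level version gives (a), by (\ref{scales}). The infinite version
gives (b), by (\ref{beat}). \qed

\section{The penalized likelihood method.}\label{likelihood}

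{\em Proof of Theorem \ref{penalty}, sufficiency.} Choose $\kappa$ with
$\kappa u(n)\ge2C_0\rho_1(n)$ for all large $n$, and take
$\phi(r)=\kappa r^3$. Let $X$ be ergodic with range $R$, and write
$x=X(\Lambda_n)$.

We first rule out overestimation. Since $\rho_r\le r^2\rho_1$,
Proposition~\ref{types} and Markov's inequality show that the event
$$
\log\PP_{\ml(r)}(x)-\log\PP(x)\ge2C_0r^2N\rho_1(n)
$$
has probability at most $\exp(-C_0r^2N\rho_1(n))$. This is summable over
$r\ge1$ and $n\ge2$. Now $\PP_{\ml(R)}\ge\PP$, and
$\phi(r)-\phi(R)\ge\kappa r^2$ for $r>R$. Hence $R_n^*\le R$, eventually
a.s.

To rule out underestimation, suppose $R\ge1$. Since $X\notin\cM_{R-1}$,
there is a cube $S$ of odd side with
$$
\gamma=H(X(S)|X(\partial_{R-1}S))-H(X(S)|X(\partial_RS))>0 .
$$
Let $m$ be the side of $S\cup\partial_RS$. Consider the translates
$S_v=v+S$ with $S_v\cup\partial_RS_v\subseteq\Lambda_n$, and sort them
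into $m^d$ classes according to $v$ modulo $m$, as in Besag's coding
method \cite{Be}. Let $G$ be the part of $\Lambda_n$ outside the cubes
of one class. For $Q\in\cM_{R-1}$, (\ref{peel}) gives
$$
\frac{Q(x)}{\PP(x)}=\frac{Q(x(G))}{\PP(x(G))}
\prod_{v\text{ in the class}}
\frac{Q(x(S_v)|x(\partial_{R-1}S_v))}{\PP(x(S_v)|x(\partial_RS_v))}.
$$
The supremum over $Q$ of the first factor has mean at most
$\sum_y\PP_{\ml(R)}(y)=e^{o(N)}$. By Borel--Cantelli this supremum is at
most $e^{o(N)}$, a.s.

Multiply the identities for the $m^d$ classes. The product of the
conditional probabilities under $Q$ is at most the corresponding product
of empirical conditional probabilities. By the ergodic theorem,
$$
m^d\log\frac{\PP_{\ml(R-1)}(x)}{\PP(x)}\le-\gamma N+o(N),\quad\mbox{a.s.}
$$
The penalty at $R$ is $o(N)$, so $R_n^*\ge R$, eventually a.s. \qed

{\em Proof of Theorem \ref{penalty}, necessity.} Suppose the lower limit
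is 0. Fix $r$ with $r\log|A|\ge w_0$. Take the infinite version of the
field in Lemma~\ref{lik}(c), with $|B_j|=\lceil N_j^{3/4}\rceil$. Its
range is at most $r$. The size of $B_j$ is chosen so that a sample of
side $n=n_j$ suffices to learn the law of one label, but not the law of
a pair.

Fix a frame and an offset, with $E_j$ occurring, and put
$$Z=\sup\prod_{\text{inner rooms}}|B_i|\,q_{i\sigma}(\mbox{label}),$$
where the supremum is over all subprobability vectors $q_{i\sigma}$.
Group the labelings by their tables of counts for each level and type,
as in Proposition~\ref{types}. This shows that the conditional mean of
$Z$ is at most
$$
(N+1)^{2^d\sum_{i\le j}|B_i|}=\exp O(N^{3/4}\log N).
$$
By Markov's inequality, Lemma~\ref{lik}(b) and (\ref{count}), outside an
event of probability $O(1/N)$ the event $E_j$ occurs and
\begin{equation}\label{small}
-\frac1N\log\PP_{\ml(r)}(x)\ge h_j-O(n^{-1/2}\log n).
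\end{equation}

Now form $\mu'$ from $\mu$ by replacing $\mu_j$ with the empirical
distribution of the labels of the pairs of level $j$ that meet
$\Lambda_n$. The labels of each such pair had probability at most
$N^{-3/2}$, and now have probability at least $N^{-1}$. By
Proposition~\ref{fields}, $\PP^{\mu'}\in\cM_{7r}$. So on $E_j$,
Lemma~\ref{lik}(a) and (\ref{count}) give
\begin{equation}\label{large}
-\frac1N\log\PP_{\ml(7r)}(x)\le h_j-\frac{\delta_j}4+O(n^{-1/2}).
\end{equation}
The exceptional probabilities are summable in $j$. By
(\ref{scales}), (\ref{beat}), (\ref{small}) and (\ref{large}), almost
surely for all large $j$,
$$
\log\PP_{\ml(7r)}(x)-\log\PP_{\ml(r)}(x)\ge\frac{N\delta_j}5
\ge\frac{2j}5\,N\,u(n_j).
$$
Whatever $\phi$ is, this eventually exceeds $\phi(7r)Nu(n_j)$. Thus
$R^*_{n_j}>r\ge R(X)$ for all large $j$, a.s. \qed

A penalty this large makes the estimator overlook weak dependence beyond
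range $r$. The next result shows that there is dependence of strength
$\rho_r(n)$ which no method can detect.

\begin{prop}\label{detect}
Let $r\log|A|\ge w_0$ and let $n$ be large. There are an ergodic
$X\in\cM_r$ and a finite family of ergodic fields $X'\in\cM_{7r}$ with
the following properties. The average of the laws of $X'(\Lambda_n)$ is
within $N^{-2}$ of the law of $X(\Lambda_n)$ in total variation. Yet the
law $\PP'$ of each $X'$ satisfies, for all $Q\in\cM_r$,
$$
\liminf_{m\to\infty}\frac1{m^d}\,
\EE\log\frac{\PP'(X'(\Lambda_m))}{Q(X'(\Lambda_m))}\ge c\rho_r(n).
$$
\end{prop}
{\em Proof.} Use the one-level version. For $X$, let $\mu_1$ be uniform
on $D_1^2$. For $X'$, let $\mu_1$ be uniform on a set of $N^4$ pairs
whose $2N^4$ entries are distinct members of $D_1$, and let this set
vary over all possibilities. The total variation bound follows as in the
proof of Theorem~\ref{lower}.

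In $X'$, given the frame, each label is uniform on $N^4$ values. So
Lemma~\ref{lik}(b) gives
$-\EE\log Q(X'(\Lambda_m))\ge(4\delta_1-o(1))m^d$. One label of a pair
determines the other, so $H(X'(\Lambda_m))\le(2\delta_1+o(1))m^d$.
Subtract, and use (\ref{scales}). \qed

\begin{remark}\label{all-sets}
Suppose $\cM_r$ is defined using all finite sets $S$. The classes become
smaller, so the upper bounds remain valid. The underestimation argument
works for any finite $S$, with $m$ the side of a cube containing
$S\cup\partial_RS$. All the fields used in the lower bounds remain
available, by Proposition~\ref{fields}. Thus the three theorems hold for
this definition too.
\end{remark}

\section{Extensions and related work.}\label{extensions}

\subsection{Underestimation bounds.}

The general entropy method of \cite{PS} requires a consistent entropy
estimator $T_n$ and a sequence $u(n)\to0$ such that $T_n\ge H(X)-u(n)$,
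eventually a.s., throughout the model class. For random fields this
requirement cannot be met.

\begin{prop}\label{no-rate}
Let $|A|\ge3$ and $u(n)\to0$. Suppose $T_n\to H(X)$ in probability for
every ergodic $X\in\cM_1$. Then there is an ergodic $X\in\cM_1$ for
which $T_n<H(X)-u(n)$ infinitely often, a.s.
\end{prop}
{\em Proof.} Let $\xi_1,\xi_2,\dots$ be independent stationary mixing
Markov chains on $\{0,1\}$, with $\PP(\xi_i(0)=1)=2^{-i}$. Let $Z$ be an
independent i.i.d.\ field, uniform on $\{1,2\}$. Put
$$X(v)=Z(v)\max_i\xi_i(v_1),$$
and define $X_j$ in the same way using only $i<j$, with $X_1\equiv0$.
These fields are ergodic. They lie in $\cM_1$, because the zeros in a
finite set are determined by those on its boundary. The entropy of each
is $\log2$ times its density of nonzero sites. So the numbers
$\epsilon_j=H(X)-H(X_j)$ are positive and do not depend on the
transition probabilities.

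Having chosen the chains with $i<j$, choose $n_j>n_{j-1}$ so that
$u(n_j)<\epsilon_j/2$, and so that $T_{n_j}(X_j)<H(X)-\epsilon_j/2$ with
probability at least $1-2^{-j}$. Then make $\xi_j$ so slow that it
vanishes on $[1,n_j]$ with probability at least $1-2^{1-j}$. By
Borel--Cantelli, almost surely for all large $j$, the fields $X$ and
$X_j$ agree on $\Lambda_{n_j}$ and $T_{n_j}(X)<H(X)-u(n_j)$. \qed

\subsection{Recurrence times.}

Let $\tau_k$ be the least value of $\|v\|\ge k$ for which
$X(v+\Lambda_k)$ repeats $X(\Lambda_k)$. Ornstein and Weiss \cite{OW}
related recurrence in random fields to entropy. Second-order results
were obtained by Kontoyiannis \cite{Ko} in one dimension, and by Abadi,
Chazottes, Redig and Verbitskiy \cite{ACRV} for Gibbs fields under a
mixing condition. The two-sided argument of \cite{Ko} adapts to all
Markov random fields, with an error of surface order.

\begin{prop}\label{recurrence}
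If $X$ has finite range, then $k^{-d}\log\tau_k^d=I_k+O(1/k)$, a.s. The
order of the error cannot be improved.
\end{prop}
{\em Proof.} Fix $a\in A^{\Lambda_k}$ with $\PP(a)>0$, and fix $m>0$.
Consider the occurrences of $a$ that have no other occurrence at a
distance in $[k,m]$. A cube of side $\lfloor m\rfloor+1$ contains at
most $k^d$ of them, so
$$\PP(X(\Lambda_k)=a,\ \tau_k>m)\le(k/m)^d.$$
Take $m^d=k^{d+2}/\PP(a)$ and sum over $a$. By Borel--Cantelli,
$\tau_k^d\,\PP(X(\Lambda_k))\le k^{d+2}$, eventually a.s.

For the other direction, choose $S\subset\Lambda_k$ as in
Lemma~\ref{bias}, and let $a'$ be the restriction of $a$ to
$V=\Lambda_k\setminus S$. By (\ref{peel}), given $X(\Lambda_k)=a$, a
repeat at a given $v$ with $\|v\|\ge k$ has probability at most
$\PP(a)/\PP(a')$. Hence
$$\PP(\tau_k\le m\,|\,X(\Lambda_k)=a)\le(3m)^d\,\PP(a)/\PP(a').$$
Also, $\PP(X(V))<k^{-2}|A|^{-|V|}$ with probability at most $k^{-2}$.
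Therefore
$$(3\tau_k)^d\,\PP(X(\Lambda_k))\ge k^{-4}|A|^{-|V|},
\quad\mbox{eventually a.s.},$$
and $|V|=O(k^{d-1})$.

For sharpness, let $X$ be constant on each line in direction 1, with
independent uniform values on different lines. Then $X\in\cM_1$,
$\tau_k=k$ and $I_k=k^{-1}\log|A|$. \qed

For an ergodic field of positive entropy, a sample of side $n$ shows
recurrences up to $k$ of order $(\log n)^{1/d}$. The error bound in
Proposition~\ref{recurrence} is then $(\log n)^{-1/d}$, which is larger
than the rate attained by dissection.

\subsection{The BIC, Gibbs fields, and universal coding.}

For Markov chains of a given order the minimax redundancy per symbol has
order $(\log n)/n$ \cite{Da}, while for all ergodic processes there is
no rate \cite{Sh}. Theorems \ref{upper} and \ref{lower} place Markov
random fields between these extremes. For chains, the BIC is consistent
without a bound on the order \cite{CS}, and a penalty of order
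$\log\log n$ suffices under a slowly growing bound \cite{vH}. The idea
of controlling maximum likelihood through its sum over all samples is
Shtarkov's \cite{St}, and code-based order estimation goes back at least
to Kieffer \cite{Ki}.

For strictly positive fields, Csisz\'ar and Talata \cite{CT} proved that
pseudolikelihood with a logarithmic penalty is consistent. Positive
Markov fields are Gibbs fields, so their conditional laws have finitely
many parameters at each range. Their types, studied in \cite{BDS}, are
polynomial in number. Our examples necessarily have forbidden patterns,
and our lower bounds say nothing about the positive subclass.
Theorem~\ref{lower} also leaves open the finitely many pairs $(r,|A|)$
with $0<r\log|A|<w_0$.

Moussouris \cite{Mo} found Markov fields on a finite graph that are not
Gibbs. The closest precedent for Section~\ref{codebook} is the work of
Chandgotia and Meyerovitch \cite{CM}. They constructed stationary Markov
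random fields that come from no stationary finite-range interaction, on
a support whose space of invariant Markov cocycles has infinite
dimension. Their example, like ours, is built from large rigid squares.
What we add is a number of free parameters exponential in the surface
area, which Proposition~\ref{types} shows to have the largest possible
statistical effect. Hiding entropy in a random subset is a familiar
device for large alphabets; see \cite{BDKR}.

Nested dissection is due to George \cite{Ge}. It was used to represent
Markov random fields in \cite{LKWT}, and coding through separating sets
was developed by Reyes and Neuhoff; see \cite{Re}. Marcus and Pavlov
\cite{MP} approximate the entropy of a known Gibbs field under strong
spatial mixing. In Section~\ref{dissection} the conditional laws are
unknown, and the size of the pieces is set by what the sample can
reveal.

\end{document}
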